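# Explaining away local dependence by hidden components of bounded speed

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

An edge of a local independence graph may disappear when hidden components are added to a Markov process. We determine how fast these components have to be. The observed process is finite and homogeneous, and every transition of a single component has positive intensity. It is compared, in total variation on a fixed time interval, with homogeneous composable processes that have a prescribed graph on the observed vertices, any finite number of hidden states, and total intensity at most $R$. The hidden part may influence, and be influenced by, all observed components. For every graph the least distance either vanishes for large $R$ or is of order $R^{-q}$ up to a logarithmic factor, with rational $1\le q\le 8$. For the removal of a single edge it is exactly of order $R^{-2}$, exactly of order $R^{-3}$, or eventually zero, according to an explicit criterion.

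## 1 Introduction

Didelez (1999, 2007) represents the local independences of a composable finite Markov process (CFMP; Schweder, 1970) by a directed graph. In the homogeneous case these are the continuous time Bayesian networks of Nodelman et al. (2002). Following Aalen (1987), she discusses a causal reading of the edges, with the reservation that the graph may change when further components are added (Didelez, 1999, Section 5). This paper gives lower bounds, and matching constructions, for how far such a change can go.

Let the observed process be homogeneous, with positive intensities for all transitions of single components. Let $G$ be any candidate graph on its components. We ask for the least total variation distance $D(R)$ between the observed process and the visible part of a homogeneous CFMP that has graph $G$ on the observed vertices and total intensity at most $R$. The number of hidden states is finite but not bounded in advance, and edges to and from the hidden part are unrestricted. The results are as follows.

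- For every $G$, either $D(R)=0$ for large $R$, or $D(R)$ is of order $R^{-q}$ up to a logarithmic factor, with rational $q\in[1,8]$. The bound 8 holds for any number of components and states.
- If $G$ lacks only the edge $k\to j$, then $D(R)$ is of order $R^{-2}$, of order $R^{-3}$, or eventually zero. The case is decided by the products of the intensities of $Y_j$ around cycles of length two and three.
- For generic intensities, a graph that misses a true edge has $D(R)$ of order $R^{-1}$ if it also misses a true adjacency, and of order $R^{-2}$ otherwise.

In the last two statements no logarithm is lost. There, a rate $R^{-q}$ also means that of the order of $R^q$ independent sample paths are necessary and sufficient to tell the observed process from all its competitors.

The closest earlier work describes what separation criteria reveal about a graph with hidden vertices (Mogensen & Hansen, 2020; for path-valued variables, Kempf et al., 2026). If the hidden part is a parent and a child of every observed vertex, these criteria separate no observed vertex from another. They therefore give no positive lower bound for $D(R)$. Exact equivalence of hidden Markov representations is treated by Ito et al. (1992) and Rydén (1996). Rogers & Pitman (1981) and Bielecki et al. (2013) show that a subprocess can be Markov although it is driven by other components. Products of intensities around cycles are familiar from Kolmogorov's criterion (Kelly, 1979), and van der Meer et al. (2022) use short waiting times to learn about hidden networks. Asking how strong a hidden factor must be goes back to Cornfield et al. (1959). To our knowledge, the approximation rates given here are new.

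Section 2 introduces the distance and an integer, the order, that governs it. Section 3 bounds the distance from both sides, and Section 4 derives the rates. Limitations are discussed in Section 5.

## 2 Explanations and their order

Let $\mathbf Y\sim(Y_1,\dots,Y_K)$, $K\ge2$, be a CFMP on $[0,\tau]$. Thus $\mathbf Y$ is a Markov process on $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_K$, $2\le|\mathcal S_j|<\infty$, in which no two components jump simultaneously. A *$j$-move* is a pair $(y,y')$ of states that differ exactly in coordinate $j$. An *array* is a nonnegative function $\gamma$ on the moves. We write $\bar\gamma(y)=\sum_{y'}\gamma(y;y')$ and $\|\gamma\|=\max_y\bar\gamma(y)$.

**Assumption 2.1** *Positive homogeneous intensities*

Throughout, $\mathbf Y$ is homogeneous and its intensities $\alpha(y;y')$ are positive for all moves. The initial distribution is arbitrary. //

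Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,K\}$, with reciprocal edges allowed, and put $\mathrm{cl}(j)=\mathrm{pa}(j)\cup\{j\}$. It need not be the local independence graph of $\mathbf Y$. The *type* of a $j$-move $(y,y')$ is $(j,y_{\mathrm{cl}(j)},y'_j)$. An array is *$G$-graphical* if its value at a move depends only on the type.

**Definition 2.2** *Explanation*

A *$(G,R)$-explanation* is a homogeneous CFMP $(\tilde Y_1,\dots,\tilde Y_K,Z)$ with arbitrary initial distribution, where $\tilde Y_j$ takes values in $\mathcal S_j$ and $Z$ in any finite set, such that

(a) for each value $z$ of $Z$, the intensities $\gamma^z$ of the moves of $\tilde{\mathbf Y}$ are $G$-graphical;

(b) the total intensity of leaving any state is at most $R$.

By $D(R)$ we denote the infimum, over all $(G,R)$-explanations, of the total variation distance between the laws of $\mathbf Y$ and $\tilde{\mathbf Y}$ on $[0,\tau]$. //

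Condition (a) says that the local independence graph of the explanation has no edge within $V$ other than those of $G$. Several hidden components can be merged into $Z$. The letters $c,C$ denote positive constants that may depend on $\mathbf Y$, $G$ and $\tau$, but not on $R$ or on the explanation. The symbol $\asymp$ denotes equality up to such constants for large $R$.

**Definition 2.3** *Walks and order*

A *walk* $w$ is a sequence of $|w|\ge0$ consecutive moves. Its *weight* $\gamma(w)$ is the product of the values of $\gamma$ along it. Two walks from the same state are *equivalent* if they contain each type equally often. The *order* $n$ of $\alpha$ with respect to $G$ is the least length of two equivalent walks $w,w'$ with $\alpha(w)\ne\alpha(w')$. If there are no such walks, then $n=\infty$. //

Equivalent walks have the same length, the same end, and the same weight under every $G$-graphical array. For a positive function $\varphi$ on $\mathcal S$ let
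$$\gamma^\varphi(y;y')=\gamma(y;y')\,\varphi(y')/\varphi(y).$$
This multiplies the weight of a walk from $y$ to $x$ by $\varphi(x)/\varphi(y)$. If $\varphi$ is a *product function*, $\varphi(y)=\prod_j\varphi_j(y_j)$, and $\gamma$ is $G$-graphical, then so is $\gamma^\varphi$.

Components $j$ and $k$ *commute* if the $\alpha$-weight of a $j$-move followed by a $k$-move never changes when the same two changes are made in the opposite order. A *$j$-cycle* is a closed walk of $j$-moves. It *detects* $k\neq j$ if its $\alpha$-weight changes when $y_k$ is given some other value. If $(k,j)\notin E$, placing a $k$-move before or after a $j$-cycle gives equivalent walks. Hence
$$n\le i+1\quad\text{if a $j$-cycle of length $i$ detects $k$ and }(k,j)\notin E.\tag{1}$$

**Lemma 2.4** *Orders two and three*

We have $n\ge2$, with equality if and only if two non-adjacent vertices do not commute. If $n\ne2$, then $n=3$ if and only if a $j$-cycle of length two detects $k$ for some $(k,j)\notin E$. //

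**Proof:**

The conditions clearly produce equivalent walks of different weight, of length two and three respectively. Conversely, take two equivalent walks of length at most three. The moves of any one component occur in the same order in both. Otherwise this component would run through $a\to b\to a\to b'$ in one walk and through $a\to b'\to a\to b$ in the other, with $b\ne b'$, and these are not equivalent. So distinct equivalent walks involve at least two components.

If each component moves at most once, the types determine the relative order of the moves of any two adjacent components. The walks then differ by interchanges of consecutive moves of non-adjacent components.

Otherwise some $j$ moves twice and some $k$ once. If $j$ and $k$ are non-adjacent, the walks again differ by such interchanges. If $(k,j)\in E$, the types of the $j$-moves fix the position of the $k$-move. If only $(j,k)\in E$, the type of the $k$-move fixes the current value of $y_j$. The walks can then differ only in placing the $k$-move before or after a $j$-cycle of length two. $\square$

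Large orders arise from the following configuration. Let $j,k,l,m$ be distinct with $(l,j),(m,k)\notin E$. Let $u$ be a walk consisting of an $l$-move, an $m$-move, and the reversal of the first change in $l$. Let $v_0,\dots,v_3$ be copies, at the four successive states of $u$, of one closed walk of length four around a square of $j$- and $k$-moves. The $j$-moves of $v_0,v_2$ have the same types as those of $v_1,v_3$, respectively, and their $k$-moves have the same types as those of $v_3,v_1$. Inserting $v_0,v_2$ or $v_1,v_3$ into $u$ thus gives equivalent walks of length 11, and every $G$-graphical $\gamma$ satisfies
$$\gamma(v_0)\gamma(v_2)=\gamma(v_1)\gamma(v_3).\tag{2}$$

**Proposition 2.5** *Finite orders are bounded*

At least one of the following holds:

(a) $\alpha=\gamma^\varphi$ with $\gamma$ $G$-graphical and $\varphi$ positive, in which case $n=\infty$;

(b) $n\le7$;

(c) $\alpha$ violates an equation of the form (2), in which case $n\le11$. //

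The proof is given in the appendix.

## 3 Bounds for the distance

A *mixture* $\nu$ is a finitely supported probability distribution on the $G$-graphical arrays, and $\nu(w)$ denotes the mean of $\gamma(w)$ under $\nu$. The mixture is *$R$-bounded* if $\|\gamma\|\le R/2$ on its support. We show that $D(R)$ is controlled by how well mixtures can imitate the weights $\alpha(w)$.

### 3.1 Upper bounds

**Lemma 3.1** *Renewal construction*

Let $R\ge2\|\alpha\|$, and let $\nu_y$, $y\in\mathcal S$, be $R$-bounded mixtures. Then
$$D(2R)\le(1+R\tau)\max_y\sum_{w\text{ from }y}R^{-|w|}\,|\nu_y(w)-\alpha(w)|.\tag{3}$$
//

**Proof:**

Let $Z$ take its values among the arrays in the supports of the $\nu_y$. In state $(x,\gamma)$ the process $\tilde{\mathbf Y}$ moves with intensities $\gamma$, and a *renewal* occurs with intensity
$$R+\bar\alpha(x)-\bar\gamma(x)\ge R/2.$$
At a renewal $Z$ is redrawn from $\nu_x$. Start $\tilde{\mathbf Y}$ in the initial distribution of $\mathbf Y$, and draw $Z(0)$ from $\nu_{\tilde{\mathbf Y}(0)}$. The total rate of events is $R+\bar\alpha(x)\le 2R$, so this is a $(G,2R)$-explanation. For comparison, equip $\mathbf Y$ with renewals at the points of an independent Poisson process of rate $R$.

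The renewals cut both processes into blocks. Given its initial state $y$, a block is independent of the earlier ones. It consists of a walk through states $x_0=y,\dots,x_i$ and the corresponding holding times. Given the walk, the holding times are independent and exponential with rates $R+\bar\alpha(x_h)$, in both processes.

A block of $\tilde{\mathbf Y}$ begins with the walk $w$ through $x_0,\dots,x_i$ with probability
$$\pi(w)=\nu_y(w)\Big/\prod_{h<i}\big(R+\bar\alpha(x_h)\big).$$
Its walk equals $w$ with probability $\pi(w)-\sum_{x}\pi(wx)$, where $wx$ runs through the extensions of $w$ by one move. For $\mathbf Y$ the same formulae hold with $\alpha(w)$ in place of $\nu_y(w)$. The total variation distance between the two block distributions is therefore at most the sum in (3).

Couple the blocks successively until they first disagree. The expected number of blocks of $\mathbf Y$ that begin before $\tau$ is $1+R\tau$, which gives (3). $\square$

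**Lemma 3.2** *Matching the weights*

Let $y\in\mathcal S$.

(a) If $n=\infty$, some mixture satisfies $\nu(w)=\alpha(w)$ for all walks from $y$.

(b) If $n<\infty$, some mixture satisfies this for all walks from $y$ of length at most $r=\min(n-1,3)$. //

**Proof:**

A convex cone in $\mathbb R^I$ whose closure contains all unit vectors contains every vector with positive entries, since a convex set contains the interior of its closure. We use this twice. Let $d$ denote Hamming distance on $\mathcal S$.

(a) By Proposition 2.5, $\alpha=\gamma^\varphi$ with $\gamma$ $G$-graphical. The product functions $L^{-d(\cdot,x)}$ tend to the indicator of $x$ as $L\to\infty$. Hence $\varphi=\sum_i c_ip_i$ with $c_i>0$ and positive product functions $p_i$. Give the array $\gamma^{p_i}$ the probability $c_ip_i(y)/\varphi(y)$.

(b) Let $I$ be the set of equivalence classes of walks from $y$ of length at most $r$, including the empty walk. Since $r<n$, the weights $\alpha(w)$ define a positive vector in $\mathbb R^I$. Consider the convex cone generated by the weight vectors of the $G$-graphical arrays.

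Fix a walk $w$ of length at most $r$ with end $x$. Let $\gamma$ equal $L$ on the types occurring in $w$ and $L^{-3}$ on all other types, and put $p=L^{-4d(\cdot,x)}$. The cone contains the vector with coordinates
$$L^{-|w|}\,p(y)\,\gamma^p(w')=L^{-|w|}\,\gamma(w')\,p(\text{end of }w').$$
This equals 1 on the class of $w$. As $L\to\infty$ it tends to zero unless $w'$ ends in $x$, uses only types of $w$, and has $|w'|\ge|w|$.

Such a $w'$ is equivalent to $w$. This is clear if $w'$ repeats no type. Otherwise $w'$ is of the form $a\to b\to a\to b$ in a single component. Then $w$ contains moves $a\to b$ and $b\to a$ of this component, and to end in $x$ it needs a third move $a\to b$. So $w=w'$.

All unit vectors thus lie in the closure of the cone, and $(\alpha(w))$ is a positive combination of weight vectors. The coordinate of the empty walk shows that the coefficients sum to one. $\square$

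### 3.2 Lower bounds

For $n<\infty$ define
$$M(R)=\max_y\ \min_{\nu}\sum_{w\text{ from }y,\ 1\le|w|\le n}R^{-|w|}\,|\nu(w)-\alpha(w)|,\tag{4}$$
where $\nu$ ranges over the $R$-bounded mixtures. The minimum is attained by Carathéodory's theorem and compactness. Mixtures give equal weights to equivalent walks, and the zero array is admissible. Hence, for $R\ge1$,
$$cR^{-n}\le M(R)\le CR^{-1}.\tag{5}$$

**Lemma 3.3** *Clusters of jumps*

Let $n<\infty$. The following hold for all large $R$.

(a) There are four functions $T$ of the sample path, with values in $[0,K+1]$ and $\mathrm E\,T(\mathbf Y)\le CR^{-(n-1)}$, such that for every $(G,R)$-explanation one of them satisfies
$$|\mathrm E\,T(\tilde{\mathbf Y})-\mathrm E\,T(\mathbf Y)|\ge cR^{-(n-1)}.$$
In particular, $D(R)\ge cR^{-(n-1)}$.

(b) $M(2R)\le C(\log R)^{2n}D(R)/R$. //

**Proof:**

Fix $y$. Let $H_t$ be the set of sample paths that are in $y$ at time $t$ and have jumped at most $K$ times in $[0,t]$. For a nonempty walk $w$ from $y$ and $0\le s\le1$ put
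$$T_{w,s}=R\int_0^{\tau/2}\mathbf 1\{H_t,\text{ and the jumps in }(t,t+s/R]\text{ are exactly the moves of }w\}\,dt.$$
The integrand vanishes unless one of the first $K+1$ jumps falls in $(t,t+s/R]$. Hence $0\le T_{w,s}\le K+1$.

Take a $(G,R)$-explanation at distance $\varepsilon$ from $\mathbf Y$, and put
$$\mu=\int_0^{\tau/2}P(\mathbf Y\in H_t)\,dt,\qquad \tilde\mu(z)=\int_0^{\tau/2}P(\tilde{\mathbf Y}\in H_t,\ Z(t)=z)\,dt.$$
Assumption 2.1 gives $\mu>0$. The explanation can be realized as a Markov chain whose steps occur at the points of a Poisson process of rate $R$. To produce $w$ it needs at least $|w|$ steps, and with exactly $|w|$ steps $Z$ cannot change. The Markov property at time $t$ therefore gives
$$\tilde f_w(s):=\frac{e^s}{R}\,\mathrm E\,T_{w,s}(\tilde{\mathbf Y})=\sum_{i\ge|w|}\tilde a_i\frac{s^i}{i!},\qquad 0\le\tilde a_i\le\frac\tau2,\qquad \tilde a_{|w|}=R^{-|w|}\sum_z\tilde\mu(z)\gamma^z(w).\tag{6}$$
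The corresponding function $f_w$ for $\mathbf Y$ has an expansion of the same kind, with $a_{|w|}=R^{-|w|}\mu\,\alpha(w)$.

(a) Let $w,w'$ be equivalent walks of length $n$ with $\alpha(w)\ne\alpha(w')$, and let $y$ be their start. By (6), $\tilde g_w(s)=n!\,(R/s)^n\tilde f_w(s)$ is a power series with nonnegative coefficients. Hence
$$0\le\tilde g_w(s)-\tilde g_w(0)\le s\,\tilde g_w(1),\qquad 0\le s\le 1.$$
Each $\gamma^z$ is $G$-graphical, so $\tilde g_w(0)=\tilde g_{w'}(0)$. Every explanation thus satisfies
$$|\tilde g_w(s)-\tilde g_{w'}(s)|\le s\max\{\tilde g_w(1),\tilde g_{w'}(1)\}.\tag{7}$$

Starting from $y$, the process $\mathbf Y$ makes exactly the moves of $w$ within time $\delta$ with probability $\alpha(w)\delta^n(1+O(\delta))/n!$. Its function $g_w(s)$ therefore tends to $e^s\mu\,\alpha(w)$ as $R\to\infty$, and likewise for $w'$. Fix $s_0>0$ with
$$3s_0\max\{\alpha(w),\alpha(w')\}<|\alpha(w)-\alpha(w')|.$$
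The limits violate (7) at $s=s_0$. For large $R$, one of the four numbers $\tilde g_w(s_0),\tilde g_{w'}(s_0),\tilde g_w(1),\tilde g_{w'}(1)$ must then differ from its counterpart for $\mathbf Y$ by a fixed positive amount. This is the assertion for $T_{w,s_0},T_{w',s_0},T_{w,1},T_{w',1}$. The bound on $D(R)$ follows because these functions are bounded by $K+1$.

(b) Let $y$ be arbitrary and $1\le|w|\le n$. On $[0,1]$ we have $|\tilde f_w-f_w|\le C\varepsilon/R$. Truncate the series of $\tilde f_w-f_w$ at degree $d=\lceil\log R\rceil$. The remainder is at most $C/d!$. This is smaller than any fixed power of $1/R$ for large $R$, and so at most $C\varepsilon/R$ by (a).

Markov's inequality states that $\max|p'|\le2d^2\max|p|$ on $[0,1]$ for polynomials of degree at most $d$ (Borwein & Erdélyi, 1995, Chapter 5). Applying it $|w|$ times yields
$$R^{-|w|}\Big|\sum_z\tilde\mu(z)\gamma^z(w)-\mu\,\alpha(w)\Big|\le C(\log R)^{2n}\,\varepsilon/R.\tag{8}$$

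The total mass of $\tilde\mu$ differs from $\mu$ by at most $\varepsilon\tau/2$. We may assume that it is at least $\mu/2$, since otherwise $\varepsilon\ge c$ and (5) suffices. Normalizing $\tilde\mu$ gives a $2R$-bounded mixture $\nu$ of the arrays $\gamma^z$. The normalization contributes an error of at most $C\varepsilon R^{-|w|}\le C\varepsilon/R$. So $R^{-|w|}|\nu(w)-\alpha(w)|$ obeys the bound in (8). Sum over $w$, maximize over $y$, and take the infimum over all explanations. $\square$

## 4 Rates

**Theorem 4.1** *Rate of approximation*

Let $\mathbf Y$ satisfy Assumption 2.1, and let $G$ be any graph on $V$. The order $n$ is either infinite or lies between 2 and 11.

(a) If $n=\infty$, then $D(R)=0$ for all large $R$.

(b) If $n<\infty$, there is a rational number $q$, depending only on $\alpha$ and $G$, with
$$\min(n-1,3)\le q\le\min(n-1,8),$$
such that for all large $R$
$$c\,R^{-q}(\log R)^{-2n}\le D(R)\le C\,R^{-q}.$$

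(c) If $n\le4$, then $D(R)\asymp R^{-(n-1)}$. //

**Proof:**

The range of $n$ is given by Lemma 2.4 and Proposition 2.5. Part (a) follows from Lemmas 3.1 and 3.2 (a). Now let $n<\infty$.

*Existence of $q$.* By Carathéodory's theorem, the mixtures in (4) need only a bounded number of atoms. The Tarski–Seidenberg theorem then shows that $M$ is a semialgebraic function of $R$. A positive semialgebraic function is asymptotic at infinity to a constant multiple of a rational power of its argument (Basu et al., 2006, Chapters 2 and 3). Define $q$ by
$$M(R)\asymp R^{-q-1}.$$
Then $q\le n-1$ by (5). The mixtures of Lemma 3.2 (b) do not depend on $R$ and give $M(R)\le CR^{-r-1}$. Hence $q\ge r=\min(n-1,3)$.

*Bounds on $D(R)$.* The lower bound in (b) is Lemma 3.3 (b). For the upper bound, apply Lemma 3.1 to the minimizers in (4). All arrays involved, including $\alpha$, have norm at most $R/2$. Consequently
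$$\sum_{|w|>n}R^{-|w|}\big(\nu_y(w)+\alpha(w)\big)\le\sum_{|w|=n}R^{-n}\big(\nu_y(w)+\alpha(w)\big)\le M(R)+2\|\alpha\|^nR^{-n}\le CM(R),$$
where the last step uses (5). Thus $D(2R)\le CR\,M(R)$, as required. If $n\le4$, then $q=n-1$, and Lemma 3.3 (a) gives (c).

*The bound $q\le8$.* We may assume $n\ge10$. By Proposition 2.5, $\alpha$ violates (2) for some $u,v_0,\dots,v_3$. Suppose that $q>8$. Then $M(R)=o(R^{-9})$, so there are mixtures $\nu_R$ with $\nu_R(w)\to\alpha(w)$ for all walks of length at most 9 from the start of $u$.

Draw $\gamma$ from the distribution proportional to $\gamma(u)\,\nu_R(d\gamma)$, and put $\rho(v)=\gamma(v)/\alpha(v)$. If $v$ is a closed walk of length at most 6 at a state of $u$, inserting it into $u$ shows that $\mathrm E\,\rho(v)\to1$.

Fix $v\in\{v_0,\dots,v_3\}$, and consider the cycles of length two along the four sides of its square. For a side $b$ that contains the starting point of $v$, traversing $b$ up to twice gives $\mathrm E(\rho(b)-1)^2\to0$. Any other side $b'$ is reached along such a side $b$. Going there, traversing $b'$ up to twice and returning gives
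$$\mathrm E\big[\rho(b)(\rho(b')-1)^2\big]\to0.$$
So all four ratios tend to 1 in probability. Their product is $\rho(v)\rho(v^-)$, where $v^-$ is $v$ reversed. Since $\mathrm E\rho(v)$ and $\mathrm E\rho(v^-)$ tend to 1,
$$\mathrm E\Big(\sqrt{\rho(v)}-\sqrt{\rho(v^-)}\Big)^2=\mathrm E\rho(v)+\mathrm E\rho(v^-)-2\,\mathrm E\sqrt{\rho(v)\rho(v^-)}\to0.$$
It follows that $\rho(v)\to1$ in probability. Every $\gamma$ satisfies (2), so $\alpha$ does too, which is a contradiction. $\square$

For a single local independence statement the answer is explicit.

**Corollary 4.2** *Imposing one local independence*

Let $j\in V$ and $\emptyset\neq B\subseteq V\setminus\{j\}$. Let $G$ contain all edges except those from $B$ to $j$.

(a) If a $j$-cycle of length two detects some $k\in B$, then $D(R)\asymp R^{-2}$.

(b) If none does, but one of length three does, then $D(R)\asymp R^{-3}$.

(c) Otherwise $D(R)=0$ for all large $R$. //

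**Proof:**

All pairs of vertices are adjacent. By Lemma 2.4 and (1), $n=3$ in case (a) and $n=4$ in case (b). In case (c), the decomposition (9) in the appendix shows that $\alpha^{\exp(-\psi_j)}$ is $G$-graphical, so $n=\infty$. $\square$

**Example:** Let $Y_1$ be binary and flip with intensity 1. We try to remove the edge $1\to2$ while allowing $2\to1$.

First let $Y_2$ be binary, with upward and downward intensities $(1,1)$ when $Y_1=0$. If these are $(2,2)$ when $Y_1=1$, then $D(R)\asymp R^{-2}$. If they are $(2,\frac12)$, the edge can be removed exactly.

Next let $Y_2$ run around a triangle, with intensity 2 in one direction and $\frac12$ in the other, and let $Y_1$ select the faster direction. Then $D(R)\asymp R^{-3}$.

In all three cases the graph without edges has $D(R)\asymp R^{-1}$. //

**Corollary 4.3** *Generic intensities*

Let $G_0$ be a graph on $V$. For Lebesgue almost all positive $G_0$-graphical $\alpha$, and for every $G$ that misses an edge of $G_0$, the following holds. If two vertices are adjacent in $G_0$ but not in $G$, then $D(R)\asymp R^{-1}$. Otherwise $D(R)\asymp R^{-2}$. //

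**Proof:**

Let $(k,j)$ be an edge of $G_0$. That $j$ and $k$ commute is a nontrivial polynomial condition on the intensities. So is the condition that no $j$-cycle of length two detects $k$. Vertices that are non-adjacent in $G_0$ always commute. Now apply Lemma 2.4 and Theorem 4.1 (c). $\square$

**Corollary 4.4** *Sample size*

Suppose that $N$ independent sample paths are observed on $[0,\tau]$. Consider testing the hypothesis that they come from some $(G,R)$-explanation against the alternative that they have the law of $\mathbf Y$, with $R$ large. If $n<\infty$, there is a test whose error probabilities are all at most $CR^{n-1}/N$. If $n\le4$, then for every test the maximal errors of the two kinds sum to at least $1-CN/R^{n-1}$. //

**Proof:**

Take the four functions $T$ and the constant $c$ of Lemma 3.3 (a). Decide for $\mathbf Y$ if each sample mean lies within $\frac c2R^{-(n-1)}$ of $\mathrm E\,T(\mathbf Y)$. Under any law, $\mathrm{Var}\,T\le(K+1)\mathrm E\,T$. Chebyshev's inequality gives the bound under $\mathbf Y$.

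Under an explanation, one of the expectations is shifted by some $\delta\ge cR^{-(n-1)}$, and this expectation is at most $C\delta$. A wrong decision requires a fluctuation of at least $\delta/2$, which has probability at most $C/(N\delta)$.

The last statement follows from Theorem 4.1 (c), since the distance between $N$-fold products is at most $N$ times the distance between the factors. $\square$

The formula $q=n-1$ does not extend to all orders.

**Example:** Take four binary components, and let $G$ lack only the edges $3\to1$ and $4\to2$. Let all intensities equal 1, except that for $y_3=y_4=1$ the pair $(Y_1,Y_2)$ runs around its square with intensity 2 in one direction and $\frac12$ in the other. Then (2) is violated, so $n\le11$.

Two equivalent walks contain the same 3-moves and 4-moves. The difference of their move counts is therefore a circulation on each of the four squares of $(y_1,y_2)$. Let $t_{ab}$ be its net rotation on the square where $(y_3,y_4)=(a,b)$. Equivalence gives $t_{0b}=-t_{1b}$ and $t_{a0}=-t_{a1}$, and the ratio of the weights is $16^{t_{11}}$.

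If the weights differ, all four rotations are nonzero. The two walks together then contain at least 16 moves of components 1 and 2, so each contains at least 8. Each needs three further moves to visit all four squares. Hence $n=11$, whereas $q\le8$. //

## 5 Discussion

For generic intensities, the reservation of Didelez (1999) about adding components has a quantitative answer in the present setting. Hidden components can remove any one edge up to an error $\varepsilon$. They need intensities of order $\varepsilon^{-1/2}$ to do so, and no finite number of hidden states can compensate for lower speed.

The result depends on continuous time. For the composable Markov chains of Didelez (1999, Section 4.1), a hidden component can hold the next value of $\mathbf Y$, which each observed component then copies. This removes all edges among them without error.

Assumption 2.1 excludes absorbing states and non-recurrent events, and we have required the explanations to be homogeneous. The lower bounds cover hidden common causes as well as hidden intermediates. The matching constructions, however, use a hidden component that reacts to the observed ones, and we do not know whether a component without parents attains the same rates. For finite orders $n\ge5$ the exponent is determined by (4), but we have no closed formula for it. In particular, we do not claim that $q=8$ occurs or that the logarithmic factor is needed.

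## Appendix

**Proof of Proposition 2.5:**

Assume that (b) and (c) fail. Fix $o\in\mathcal S$, and let $y^j$ be $y$ with its $j$-th coordinate replaced by $o_j$. Put $\psi_j(y)=\log\alpha(y^j;y)$ if $y_j\ne o_j$, and $\psi_j(y)=0$ otherwise. For $j$-moves define $r_j$ by
$$\log\alpha(y;y')=r_j(y;y')+\psi_j(y')-\psi_j(y).\tag{9}$$
If $y_j=o_j$, then $r_j=0$. If $y'_j=o_j$, then $r_j$ is the log weight of the cycle $o_j\to y_j\to o_j$. Otherwise it is the log weight of $o_j\to y_j\to y'_j\to o_j$ minus that of $o_j\to y'_j\to o_j$. Since $n>4$, (1) shows that $r_j$ depends only on the type of the move.

The operators $\Delta_ig(y)=g(y)-g(y^i)$ are commuting projections. For $j\ne k$ put $F=\Delta_j\Delta_k(\psi_j-\psi_k)$. We claim that
$$\Delta_l\Delta_mF=0\qquad\text{whenever }l\notin\mathrm{cl}(j)\text{ and }m\notin\mathrm{cl}(k).\tag{10}$$
It suffices to consider states that differ from $o$ in the coordinates $j,k,l,m$. Let $v_y$ be the closed walk $y\to y^k\to y^{jk}\to y^j\to y$. By (9),
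$$\log\alpha(v_y)=F(y)+h_j(y)+h_k(y).$$
Here $h_j$ is the sum of the two terms $r_j$ and depends only on $y_{\mathrm{cl}(j)}$, and likewise for $h_k$. There are four cases.

1. Let $j,k,l,m$ be distinct. Since (c) fails, $\Delta_l\Delta_m\log\alpha(v_y)=0$. Moreover $\Delta_lh_j=\Delta_mh_k=0$.

2. Let $l=m$. Making the move $(y,y^l)$ after $v_y$, or before $v_{y^l}$, gives equivalent walks of length 5. So $\Delta_l\log\alpha(v_y)=0$, and also $\Delta_lh_j=\Delta_lh_k=0$.

3. Let $l=k$ and $m\ne j$. The case $m=j$, $l\ne k$ is symmetric. Let $b_y$ be the cycle $y\to y^j\to y$. As $r_j$ does not depend on $y_k$, we have $h_j(y)=\log\alpha(b_y)$. The walks
$$v_y,\ (y,y^m),\ b_{y^m}\qquad\text{and}\qquad b_y,\ (y,y^m),\ v_{y^m}$$
are equivalent and have length 7. Hence $\Delta_m(F+h_k)=0$, and $\Delta_mh_k=0$.

4. Let $l=k$ and $m=j$. Then $j$ and $k$ are non-adjacent, so they commute. Now $F(y)$ is the log ratio of the weights of the two walks of length two from $y^{jk}$ to $y$. Thus $F=0$.

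This proves (10). Every function $g$ on $\mathcal S$ decomposes as $g=\sum_{A\subseteq V}g_A$, where
$$g_A=\prod_{i\in A}\Delta_i\prod_{i\notin A}(1-\Delta_i)\,g$$
depends only on $y_A$. Suppose that $j,k\in A$, $A\not\subseteq\mathrm{cl}(j)$ and $A\not\subseteq\mathrm{cl}(k)$. Choosing $l,m\in A$ in (10) gives $(\psi_j)_A=(\psi_k)_A$.

We may therefore define a function $\psi$ by putting $\psi_A=(\psi_j)_A$ for any $j\in A$ with $A\not\subseteq\mathrm{cl}(j)$, and $\psi_A=0$ if there is no such $j$. Each nonzero term of $\psi_j-\psi$ then has $j\notin A$ or $A\subseteq\mathrm{cl}(j)$. The increment of $\psi_j-\psi$ along a $j$-move thus depends only on the type of the move. By (9), $\gamma=\alpha^{\exp(-\psi)}$ is $G$-graphical, and (a) holds with $\varphi=e^\psi$. $\square$

## References

AALEN, O.O., 1987: Dynamic modelling and causality. *Scand. Actuar. J.*, 177–190.

BASU, S., POLLACK, R., ROY, M.-F., 2006: *Algorithms in real algebraic geometry*, 2nd ed. Springer, Berlin.

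BIELECKI, T.R., JAKUBOWSKI, J., NIEWĘGŁOWSKI, M., 2013: Intricacies of dependence between components of multivariate Markov chains: weak Markov consistency and weak Markov copulae. *Electron. J. Probab.*, 18, no. 45.

BORWEIN, P., ERDÉLYI, T., 1995: *Polynomials and polynomial inequalities*. Springer, New York.

CORNFIELD, J., HAENSZEL, W., HAMMOND, E.C., LILIENFELD, A.M., SHIMKIN, M.B., WYNDER, E.L., 1959: Smoking and lung cancer: recent evidence and a discussion of some questions. *J. Natl. Cancer Inst.*, 22, 173–203.

DIDELEZ, V., 1999: Local independence graphs for composable Markov processes. Sonderforschungsbereich 386, Paper 158, University of Munich.

DIDELEZ, V., 2007: Graphical models for composable finite Markov processes. *Scand. J. Stat.*, 34, 169–185.

ITO, H., AMARI, S., KOBAYASHI, K., 1992: Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Trans. Inform. Theory*, 38, 324–333.

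KELLY, F.P., 1979: *Reversibility and stochastic networks*. Wiley, Chichester.

KEMPF, S., KILBERTUS, N., MANTEN, G., 2026: Markov-equivalent conditional independence graphs on path spaces. arXiv:2611.20877.

MOGENSEN, S.W., HANSEN, N.R., 2020: Markov equivalence of marginalized local independence graphs. *Ann. Statist.*, 48, 539–559.

NODELMAN, U., SHELTON, C.R., KOLLER, D., 2002: Continuous time Bayesian networks. *Proc. 18th Conference on Uncertainty in Artificial Intelligence*, 378–387.

ROGERS, L.C.G., PITMAN, J.W., 1981: Markov functions. *Ann. Probab.*, 9, 573–582.

RYDÉN, T., 1996: On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *J. Appl. Prob.*, 33, 640–653.

SCHWEDER, T., 1970: Composable Markov processes. *J. Appl. Prob.*, 7, 400–410.

VAN DER MEER, J., ERTEL, B., SEIFERT, U., 2022: Thermodynamic inference in partially accessible Markov networks: a unifying perspective from transition-based waiting time distributions. *Phys. Rev. X*, 12, 031025.
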